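\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Identifiability of Overfitted Nonparametric Mixture Models Through Off-Diagonal Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights and means of a mixture of $r$ product distributions in $\R^n$ can be estimated from the off-diagonal entries of its first $d$ moment tensors. We ask how many surplus components may be fitted before these equations acquire a solution that cannot be merged back into the truth. With three moments, one surplus component is too many. With four moments and generic means, $n-O(\sqrt r)$ are harmless. With six or more, the answer is exactly $n-5$ whenever $3\le r\le c_d\,n^{\lfloor d/2\rfloor-2}$, and for $r\ge3$ no number of moments does better. For component distributions with linearly independent marginals, we show that four-dimensional marginals tolerate $n-3$ surplus components, which is also sharp. The main tool is an inequality of Borsuk--Ulam type that exploits the positivity of the weights.
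\end{abstract}

\section{Introduction}

A conditionally-independent mixture on $\R^n$ is a distribution
\begin{equation}\label{eq:model}
\cD=\sum\nolimits_{j=1}^r w_j\bigotimes\nolimits_{i=1}^n\cD_{ij},
\end{equation}
where the weights are positive and the $\cD_{ij}$ are arbitrary distributions on $\R$ with finite means. Zhang and Kileel \cite{ZK} estimate the weights and means by matching those entries of the first $d$ moment tensors whose indices are distinct. They then recover the $\cD_{ij}$ by linear solves. Their guarantees take $r$ as known. In this paper we study what their equations determine when they are solved with $r+s$ components.

\subsection{Why This Question?}

One often knows only an upper bound on $r$. For Gaussian mixtures and other identifiable families, surplus components in an exact fit of the distribution must vanish or duplicate true ones. This is the starting point of the usual theory of overfitting \cite{RM}.

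It fails for \eqref{eq:model}. The off-diagonal moments are affine in each coordinate of each mean, which is the property behind the alternating least squares (ALS) algorithm of \cite{ZK}. So a component can be cut in two along any coordinate without changing these moments, and the pieces can be cut again. Uniqueness is lost as soon as $s=1$. Such solutions do no harm, since merging the pieces restores the truth. The question is how large $s$ must be before a solution of another kind appears.

\subsection{Existing Results}

At the true number of components, Zhang and Kileel \cite[\S2.3]{ZK} prove generic identifiability from off-diagonal moments for $r\le\binom{\lfloor (n-1)/2\rfloor}{\lfloor d/2\rfloor}$. Guo, Nie and Yang \cite{GNY} give decomposition algorithms, and Alexandr, Kileel and Sturmfels \cite{AKS} study the associated secant varieties. Identifiability from the joint distribution is treated in \cite{AMR}, and from low-dimensional marginals in \cite{KSF,Van}. These results do not describe solutions with more than $r$ components.

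Two earlier results do allow a surplus, and they are the closest to ours. In factor analysis, Tumura and Sato \cite{TS} show that, up to rotation, each of $s$ surplus factors loads on a single variable; see \cite[Thm.~6]{FHL}. Their hypothesis requires $n\ge 2r+s+1$, and it concerns covariances, which do not determine mixture components. Lovitz and Petrov \cite[\S7.2]{LP} use their splitting theorem to compare a tensor decomposition with longer ones. They need the entire tensor, which here means moments of all orders up to $n$. Wang and Yuan \cite{WY1,WY2} add nonnegativity to this approach. They also use the entire tensor, and their criteria concern competitors no longer than the given decomposition.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:main}, shows that a few moments tolerate as much overfitting as all $n$ of them. The tolerated surplus is linear in $n$ from $d=4$ on. From $d=6$ on it is exactly $n-5$, for a range of $r$ that grows polynomially with $n$. For $d\in\{4,5\}$ and $r\ge4$ we determine it only up to an additive $O(\sqrt r)$.

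Theorem~\ref{thm:det} gives a criterion for a fixed mean matrix, with a bound that is attained. Theorem~\ref{thm:np} treats the component distributions themselves, and is sharp for every $r\ge2$. All three rest on Lemma~\ref{lem:top}, which extends Haviv's bound for orthogonal representations of Kneser graphs \cite{Hav} to an indefinite form.

\subsection{Notation}

A matrix $A$ has entries $a_{ij}$, columns $a_j$ and rows $a^i$. The entrywise product is $*$, and $\one$ is the all-ones vector. For $I\subset[n]$, let $\cP_I^k$ be the span of the squarefree monomials $x_S=\prod_{i\in S}x_i$ with $S\subset I$ and $|S|\le k$. Its dimension is $\binom{|I|}{\le k}=\sum_{h=0}^k\binom{|I|}{h}$. The product $UV$ of two subspaces of an algebra is the span of all products of their elements. A property is \emph{Zariski-generic} if it holds outside the zero set of a nonzero polynomial.

\section{Overfitted Moment Equations and Identifiability}

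This section defines the harmless solutions and states when there are no others.

\subsection{Setup}

Let $w$ be the weights and $A\in\R^{n\times r}$ the mean matrix of \eqref{eq:model}. The off-diagonal moments of $\cD$ are $\mathbb E\prod_{i\in S}X_i=\sum_jw_j\,x_S(a_j)$. A \emph{$d$-fit with $q$ components} is a pair $(u,B)\in\R_{>0}^q\times\R^{n\times q}$ such that
\begin{equation}\label{eq:fit}
\sum\nolimits_{\ell=1}^q u_\ell f(b_\ell)=\sum\nolimits_{j=1}^r w_jf(a_j)\qquad\text{for all }f\in\cP^d_{[n]}.
\end{equation}
These are the global minimizers of the population cost in \cite[\S3]{ZK}, when all orders $1,\ldots,d$ are used and components of weight zero are deleted.

\begin{definition}
A fit is a \emph{refinement} if $[q]$ has a partition $G_1,\ldots,G_r$ with
\[
\sum\nolimits_{\ell\in G_j}u_\ell=w_j,\qquad \sum\nolimits_{\ell\in G_j}u_\ell b_\ell=w_ja_j\qquad(j\in[r]).
\]
It is a \emph{sparse refinement} if moreover, for each $j$, there is a set of at most $|G_j|-1$ coordinates outside which all $b_\ell$ with $\ell\in G_j$ agree with $a_j$.
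\end{definition}

Thus in a sparse refinement with $r+s$ components, all but $s$ rows of $B$ consist of exact copies of the true entries. Every refinement satisfies
\begin{equation}\label{eq:jensen}
\sum\nolimits_\ell u_\ell b_{i\ell}^2-\sum\nolimits_jw_ja_{ij}^2=\sum\nolimits_j\sum\nolimits_{\ell\in G_j}u_\ell(b_{i\ell}-a_{ij})^2\ge0\qquad(i\in[n]).
\end{equation}

\subsection{Thresholds}

Let $s^*(n,r,d)$ be the largest $s$ such that, for Zariski-generic $A$ and all positive weights $w$, every $d$-fit with at most $r+s$ components is a refinement.

\begin{theorem}\label{thm:main}
Let $n\ge6$ and $d\ge4$.
\begin{enumerate}
\item[(a)] We have $s^*(n,2,d)=n-3$ and $s^*(n,3,d)=n-5$.
\item[(b)] If $3\le r\le\sum_{k=2}^{\lfloor d/2\rfloor}\binom mk$ for an integer $m\le n/2$, then
\[
n-2m+1\le s^*(n,r,d)\le n-5 .
\]
\item[(c)] There is an absolute constant $C$ such that, if $d\ge6$ and $3\le r\le\binom{m}{\le\lfloor d/2\rfloor-2}$ for an integer $m\le n/C$, then
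\[
s^*(n,r,d)=n-5.
\]
\end{enumerate}
Up to each stated lower bound, the refinements are sparse.
\end{theorem}

Parts (a) and (b) are proved in Sections~\ref{sec:top} and~\ref{sec:bad}, and part (c) in Section~\ref{sec:exact}. The assumption $d\ge4$ is necessary by Proposition~\ref{prop:three}.

\begin{remark}
With $m=\lfloor(n-1)/2\rfloor$, part (b) allows two surplus components throughout the identifiability range of \cite{ZK} for $d\ge4$. (We use all orders up to $d$, whereas their theorem needs only two.) Their experiments have $d=4$ and include the sizes $(n,r)=(50,30)$ and $(1024,30)$. Taking $m=9$ gives $33\le s^*\le45$ and $1007\le s^*\le1019$, respectively.
\end{remark}

Within the threshold, a single overfitted solution determines $r$ and $(w,A)$. Merge its components into as few groups as possible while preserving \eqref{eq:fit}. The result is again a refinement, so it has $r$ components and equals the truth. The theorem also carries over to samples.

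\begin{corollary}
Let $A$ be Zariski-generic and $r\le q\le r+s^*(n,r,d)$. Let $\mathcal B\subset\R^n$ be a compact set containing the true means. Given $p$ independent draws from $\cD$, minimize a fixed positively weighted sum of the squared errors in the off-diagonal sample moments of orders $1,\ldots,d$, over weights in the probability simplex and $q$ means in $\mathcal B$. Almost surely, every limit point of global minimizers as $p\to\infty$ is a refinement, once zero weights are deleted.
\end{corollary}

\begin{proof}
By the law of large numbers, the costs almost surely converge uniformly on the compact domain to the population cost. Its minimum is zero, so limit points satisfy \eqref{eq:fit}.
\end{proof}

\section{The Topological Bound for Means and Weights}\label{sec:top}

We look for a small set of coordinates on which every fitted mean equals a true mean. These coordinates label the fitted components, and the rest follows from the labels.

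\subsection{An Indefinite Form}

Fix a $d$-fit. Let $\cF=\R^q\times\R^r$ be the algebra of functions on the disjoint union of the fitted and the true components. Let $\pi:\cF\to\R^r$ be restriction to the true ones. Equip $\cF$ with the nondegenerate form
\[
\ip fg=\sum\nolimits_{\ell=1}^q u_\ell f(\ell)g(\ell)-\sum\nolimits_{j=1}^rw_jf(j)g(j).
\]
A polynomial defines an element of $\cF$ by evaluation at the $b_\ell$ and $a_j$. Let $V_I^k\subset\cF$ be the image of $\cP_I^k$. Since $\ip fg=\ip{fg}1$, equation \eqref{eq:fit} gives
\begin{equation}\label{eq:orth}
V_I^k\perp V_J^{h}\qquad\text{if }I\cap J=\emptyset\text{ and }k+h\le d .
\end{equation}
A subspace is \emph{isotropic} if the form vanishes identically on it. The form is positive definite on $\ker\pi$. Hence $\pi$ is injective on every isotropic subspace, and such a subspace has dimension at most $r$.

\begin{lemma}\label{lem:label}
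Let $I\subset[n]$, and let $G_1,\ldots,G_r$ partition $[q]$ so that $b_\ell$ agrees with $a_j$ on $I$ for $\ell\in G_j$. Suppose the indicator $\phi_j\in\cF$ of $G_j\sqcup\{j\}$ is orthogonal to $V^2_{[n]\setminus I}$ for each $j$. Then the fit is a sparse refinement.
\end{lemma}

\begin{proof}
Pairing $\phi_j$ with $1$ and with $x_i$ for $i\notin I$ shows that the fit is a refinement. Pairing it also with $x_ix_k$ shows that the functions $\ell\mapsto b_{i\ell}-a_{ij}$ for $i\notin I$, together with the constant function, are pairwise orthogonal in $L^2(G_j,u)$. So at most $|G_j|-1$ of the former are nonzero.
\end{proof}

\subsection{An Inequality of Borsuk--Ulam Type}

\begin{lemma}\label{lem:top}
Let $m\ge1$ and $|K|\ge2m$. For each $m$-subset $I\subset K$ let $W_I\subset\cF$ be a subspace, with $W_I\perp W_J$ whenever $I\cap J=\emptyset$. Suppose every map $\pi:W_I\to\R^r$ is surjective and none is injective. Then both $q$ and $\dim\sum_IW_I$ are at least $r+|K|-2m+2$.
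\end{lemma}

For $r=0$ this is Haviv's theorem \cite[Cor.~3.3]{Hav}, which strengthens Lov\'asz's solution of Kneser's conjecture. We follow his construction of a nonvanishing vector field, itself based on B\'ar\'any's use of Gale's lemma \cite{Bar}. The new point is to gain the $r$ further dimensions without setting aside any coordinates.

\begin{proof}
Put $k=|K|-2m$. Gale's lemma \cite[\S3.5]{Mat} provides points $p_i\in S^k$ for $i\in K$, with at least $m$ of them in every open hemisphere. For $\xi\in S^k$, let $\rho_I(\xi)$ be proportional to $\prod_{i\in I}\max(p_i\cdot\xi,0)$, normalized to sum to $1$ over all $m$-subsets. These functions are continuous, and $\rho_I(\xi)\rho_J(-\xi)\ne0$ forces $I\cap J=\emptyset$.

Choose $0\ne v_I\in W_I\cap\ker\pi$ with first nonzero entry positive. Choose $\phi_{I,j}\in W_I$ mapping under $\pi$ to the $j$th standard basis vector. Define
\[
v(\xi)=\sum\nolimits_I\rho_I(\xi)v_I,\qquad \phi_j(\xi)=\sum\nolimits_I\rho_I(\xi)\phi_{I,j}.
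\]
By the sign convention, $v(\xi)\ne0$. We claim that the $r+2$ vectors
\[
v(\xi),\qquad v(-\xi),\qquad \phi_j(\xi)+\phi_j(-\xi)\quad(j\in[r])
\]
have linearly independent restrictions to $\R^q$. Let $f=\alpha v(\xi)+\sum_jc_j\phi_j(\xi)$ and $g=\beta v(-\xi)+\sum_jc_j\phi_j(-\xi)$, and suppose $f+g$ vanishes on the fitted components. Since $f\perp g$ and $\pi f=\pi g=c$,
\[
0=\ip fg=-\sum\nolimits_\ell u_\ell f(\ell)^2-\sum\nolimits_jw_jc_j^2 .
\]
Thus $c=0$ and $f=g=0$, so $\alpha=\beta=0$. This proves the claim.

Let $H\subset\R^q$ be the restriction of $\sum_IW_I$, viewed as a trivial vector bundle over $\mathbb{RP}^k$. The even fields $\phi_j(\xi)+\phi_j(-\xi)$ and $v(\xi)+v(-\xi)$ span a trivial subbundle of rank $r+1$. The odd field $v(\xi)-v(-\xi)$ spans a further copy of the tautological line bundle. Let $E$ be a complement to their sum. By the Whitney product formula \cite[\S4]{MS}, the total Stiefel--Whitney class of $E$ is
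\[
(1+t)^{-1}=1+t+\cdots+t^k\quad\text{in }H^*(\mathbb{RP}^k;\mathbb F_2)=\mathbb F_2[t]/(t^{k+1}).
\]
These classes vanish above the rank, so $\dim H-r-2\ge k$.
\end{proof}

\subsection{Resolving Coordinates}

\begin{definition}
A set $I\subset[n]$ \emph{resolves} $A$ in degree $e$ if evaluation at $a_1,\ldots,a_r$ maps $\cP_I^e$ onto $\R^r$, and every common real zero of the kernel agrees with some $a_j$ on $I$.
\end{definition}

\begin{lemma}\label{lem:clean}
Suppose $I$ resolves $A$ in degree $e$, where $2\le e\le d/2$. If $\pi$ is injective on $V_I^e$, then the fit is a sparse refinement.
\end{lemma}

\begin{proof}
A polynomial in $\cP_I^e$ that vanishes at all $a_j$ vanishes at all $b_\ell$. So each $b_\ell$ agrees on $I$ with some $a_j$, which is unique by surjectivity. This defines the $G_j$. The interpolation polynomials in $\cP_I^e$ represent the indicators $\phi_j$. Now apply \eqref{eq:orth} and Lemma~\ref{lem:label}.
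\end{proof}

\begin{theorem}\label{thm:det}
Let $d\ge4$ and $n\ge2m$. If every $m$-subset of $[n]$ resolves $A$ in degree $\lfloor d/2\rfloor$, then every $d$-fit with at most $r+n-2m+1$ components is a sparse refinement.
\end{theorem}

\begin{proof}
Otherwise, by \eqref{eq:orth} and Lemma~\ref{lem:clean}, the spaces $W_I=V_I^{\lfloor d/2\rfloor}$ satisfy the hypotheses of Lemma~\ref{lem:top} with $K=[n]$. Then $q\ge r+n-2m+2$.
\end{proof}

\begin{lemma}\label{lem:generic}
If $r\le\sum_{k=2}^e\binom mk$, then every $m$-subset of $[n]$ resolves a Zariski-generic $A$ in degree $e$.
\end{lemma}

\begin{proof}
The squarefree monomials of degree at most $e$ embed $\mathbb C^m$ in projective space. The closure of the image is irreducible, lies in no hyperplane, and has codimension $\sum_{k=2}^e\binom mk$. The trisecant lemma \cite[Prop.~2.6]{CC} says that if $r$ is at most the codimension of such a variety, then the span of $r$ general points meets it in no other point. These points are also linearly independent. The two statements are the two conditions in the definition.
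\end{proof}

\section{Fits That Are Not Refinements}\label{sec:bad}

We turn to upper bounds. Dependencies among points of a rational curve are a classical source of non-unique tensor decompositions. Here we must also control the signs and match the given weights.

\begin{proposition}\label{prop:cauchy}
Let $2\le k\le r$ and $n\ge2k-2$. Suppose that
\begin{equation}\label{eq:cauchy}
a_{ij}=\alpha_i+\frac{\beta_i}{t_j-c_i}\qquad(i\in[n],\ j\in[k]),
\end{equation}
where $\beta_i\ne0$ and the real numbers $t_1,\ldots,t_k,c_1,\ldots,c_n$ are distinct. Then for all positive $w$ there is a pair $(u,B)$ with $r+n-2k+2$ components that is a $d$-fit for every $d$ and is not a refinement.
\end{proposition}

\begin{proof}
By Hermite interpolation there is a polynomial $Q$ of degree at most $n+1$ such that $g_0=Q/\prod_i(t-c_i)$ satisfies the $n+2$ conditions
\[
g_0(t_j)=0,\quad g_0'(t_j)=-1/w_j\quad(j\le k),\qquad \operatorname{res}_{c_i}g_0=-1\quad(i>2k-2).
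\]
The same conditions hold for
\[
g(t)=g_0(t)+\lambda\,\frac{\prod_{j\le k}(t-t_j)^2}{\prod_{i\le2k-2}(t-c_i)} .
\]
The residues of the last fraction alternate in sign along the real line. So for large $\lambda$, the function $g$ has $k-1$ positive and $n-k+1$ negative residues. Also $g\sim\lambda t^2$ at infinity, and $g$ has $n+2$ complex zeros.

As $t$ increases, $g$ passes from positive to negative at each $t_j$ and at each pole with negative residue. That makes $n+1$ places, so it passes from negative to positive at least $n+1$ times. Only $k-1$ of these passages occur at poles. Hence at least $n-k+2$ occur at real zeros $\zeta_\ell$. Together with the $t_j$ these exhaust the zeros of $g$. So there are exactly $n-k+2$ of them, all simple, and $u_\ell=1/g'(\zeta_\ell)$ is positive.

Let $x(t)$ be the curve with coordinates $\alpha_i+\beta_i/(t-c_i)$, and put $b_\ell=x(\zeta_\ell)$. For $f\in\cP^n_{[n]}$, the function $f(x(t))/g(t)$ is regular at the $c_i$ and is $O(t^{-2})$ at infinity. Its residues sum to zero, that is,
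\[
\sum\nolimits_\ell u_\ell f(b_\ell)=\sum\nolimits_{j\le k}w_jf(a_j).
\]
Appending the other $r-k$ true components gives the fit. For $f=x_i^2$ the same calculation has one more pole, and yields
\[
\sum\nolimits_\ell u_\ell b_{i\ell}^2-\sum\nolimits_{j\le k}w_ja_{ij}^2=-\beta_i^2/\operatorname{res}_{c_i}g .
\]
This violates \eqref{eq:jensen} in $k-1$ coordinates.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $m\ge2$ and $n\ge2m$, and let $A$ have the form \eqref{eq:cauchy} with $r=k=m$. Then every $m$-subset resolves $A$ in every degree $e\ge2$. Consequently the bound in Theorem~\ref{thm:det} is sharp for all such $m,n$ and all $d\ge4$.
\end{corollary}

\begin{proof}
Affine changes of the separate coordinates reduce us to $\alpha_i=0$ and $\beta_i=1$. Let $|I|=m$. Evaluation is onto because Cauchy matrices are invertible. The equations $(c_i-c_h)x_ix_h=x_i-x_h$ for $i,h\in I$ define the union of the curve $x_i=1/(t-c_i)$ and the origin in $\R^I$. By partial fractions, $\prod_j(t-t_j)/\prod_{i\in I}(t-c_i)$ is the restriction to the curve of an affine function with constant term $1$. Its zeros on the union are the $m$ true means. Sharpness now follows from Proposition~\ref{prop:cauchy}.
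\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Any three columns of a generic matrix have the form \eqref{eq:cauchy}. Indeed, take $t_j=j$, solve
\[
\frac{3-c_i}{1-c_i}=\frac{a_{i1}-a_{i2}}{a_{i2}-a_{i3}}
\]
for $c_i$, and then solve for $\alpha_i$ and $\beta_i$. Generically the $c_i$ and $t_j$ are distinct and $\beta_i\ne0$. So $s^*\le n-5$ for $r\ge3$. Two generic columns have this form with freely chosen $c_i$, so $s^*\le n-3$ for $r=2$. The lower bounds follow from Theorem~\ref{thm:det}, using Corollary~\ref{cor:sharp} when $r=2$ and Lemma~\ref{lem:generic} otherwise. For $r=3$ take $m=3$.
\end{proof}

For $r=3$ and $n=4$ the construction needs no surplus at all. This agrees with Goodman's observation that three latent classes are not identifiable from four binary items \cite{Goo}. We next show that the fourth moments are needed.

\begin{proposition}\label{prop:three}
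If $a_1\ne a_2$, there is a $3$-fit with $r+1$ components that is not a refinement.
\end{proposition}

\begin{proof}
Let $x(t)=(1-t)a_1+ta_2$, and choose $t_3\in(0,1)$ so that $x(t_3)$ is not a column of $A$. The map $(u_1,u_2,t_1,t_2)\mapsto(u_1t_1^h+u_2t_2^h)_{h=0}^3$ has Jacobian determinant $\pm u_1u_2(t_1-t_2)^4$. So for small $u_3>0$ there is a positive measure $\sum_{\ell=1}^3u_\ell\delta_{t_\ell}$, with $t_1,t_2$ near $0,1$, whose moments up to order $3$ are those of $w_1\delta_0+w_2\delta_1$. Replace the first two components by the three components $(u_\ell,x(t_\ell))$. This is a $3$-fit for which the left side of \eqref{eq:jensen} vanishes for all $i$. If it were a refinement, every fitted mean would be a column of $A$.
\end{proof}

\begin{remark}
The simplex constraint on the weights is needed too. The finite difference of order $d+1$ at $x(0),\ldots,x(d+1)$ annihilates all polynomials of degree at most $d$. Adding it to the truth gives a signed solution of \eqref{eq:fit} with at most $d$ surplus components. For generic $A$, the new means differ from every true mean in every coordinate.
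\end{remark}

\section{Improving the Topological Bound}\label{sec:exact}

Theorem~\ref{thm:det} loses $2m$ because it takes $m$ coordinates to distinguish $r$ components. To reach $n-5$ we must apply Lemma~\ref{lem:top} to triples. We do so by supplying each triple with functions that are not tied to any particular coordinates.

\begin{definition}
A subspace $U\subset\cF$ containing $1$ is \emph{$k$-portable} if there are four disjoint sets $J_1,\ldots,J_4\subset[n]$ with $U\subset V^k_{J_h}$ for each $h$. For $I\subset[n]$ put $W_I(U)=UV_I^1+V_I^2$.
\end{definition}

\begin{lemma}\label{lem:port}
If $U$ is $k$-portable with $k\ge1$ and $2k+2\le d$, then $W_I(U)\perp W_J(U)$ for all disjoint $I,J\subset[n]$. In particular, $U=W_\emptyset(U)$ is isotropic.
\end{lemma}

\begin{proof}
The product $W_I(U)W_J(U)$ is spanned by elements $fgx_S$ with $|S|\le2$, $fx_S$ with $|S|\le3$, and $x_S$ with $|S|\le4$, where $f,g\in U$. At least $4-|S|$ of the sets $J_h$ miss $S$. Represent each factor from $U$ on a different one of them. Then each spanning element lies in $V^d_{[n]}$, which is orthogonal to $1$.
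\end{proof}

Call $A$ \emph{very general} if its entries are algebraically independent over $\mathbb Q$, and the conclusion of Lemma~\ref{lem:generic} holds for every set of its columns and all $m,e\le n$ allowed there. Such matrices are dense in $\R^{n\times r}$.

\begin{lemma}\label{lem:rows}
Let $A$ be very general, and let $T\subset\R^r$ be a subspace of codimension at most $y$ containing $\one$. For each $\gamma\ne0$, at most $y$ indices $i$ satisfy $\gamma*a^i\in T^\perp$. Hence $\sum_{i\in I}a^i*T=\R^r$ whenever $|I|>y$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $\gamma$. No minor of $A$ vanishes, so $y+1$ of the vectors $\gamma*a^i$ span a subspace of $\R^S$ of dimension $\min(y+1,|S|)$. If they lie in $T^\perp$, then $|S|\le y$ and $\R^S\subset T^\perp$. This contradicts $\one\in T$.
\end{proof}

\begin{proposition}\label{prop:finish}
Let $A$ be very general, $r\ge3$, $n\ge6$ and $q\le r+n-5$. Suppose there is a $k$-portable space $U$ with $k\ge1$, $2k+2\le d$ and $\dim U\ge r-2$. Then the fit is a sparse refinement.
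\end{proposition}

\begin{proof}
Since $U$ is isotropic, $T=\pi U$ has codimension at most $2$. By Lemma~\ref{lem:rows}, $\pi W_I(U)=\R^r$ for every triple $I$. Lemmas~\ref{lem:port} and~\ref{lem:top}, with $m=3$, give a triple $I$ for which $\pi:W_I(U)\to\R^r$ is bijective. Let $\phi_1,\ldots,\phi_r\in W_I(U)$ be the preimages of the standard basis.

Fix a fitted component $\ell$, and put $\gamma_j=\phi_j(\ell)$. Then
\begin{equation}\label{eq:eval}
g(\ell)=\gamma\cdot\pi g\qquad\text{for all }g\in W_I(U).
\end{equation}
Taking $g\in(x_i-b_{i\ell})U$ shows that the three vectors $\gamma*(a^i-b_{i\ell}\one)$ with $i\in I$ lie in $T^\perp$. They are therefore linearly dependent. So the means $a_j$ with $\gamma_j\ne0$, restricted to $I$, lie on an affine plane in $\R^3$. No four of the restricted means are coplanar, so $\gamma$ is supported in a set $S$ of size three.

By \eqref{eq:eval}, a polynomial in $\cP^2_I$ vanishing at $a_j$ for $j\in S$ vanishes at $b_\ell$. The triple $I$ resolves these three columns in degree $2$. Thus $b_\ell$ agrees on $I$ with some $a_j$, $j\in S$, and interpolation in \eqref{eq:eval} shows that $\gamma$ is the $j$th basis vector. Hence the $\phi_j$ are indicators as in Lemma~\ref{lem:label}. They are orthogonal to $V^2_{[n]\setminus I}$ by Lemma~\ref{lem:port}.
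\end{proof}

It remains to show that a counterexample would itself produce such a space.

\begin{proposition}\label{prop:exist}
Let $A$ be very general, $e\ge1$, $d\ge2e+4$, $3\le r\le\binom m{\le e}$ and $n\ge21000\,m$. Suppose a $d$-fit with $q\le r+n-5$ is not a sparse refinement. Then there is an $(e+1)$-portable space of dimension at least $r-2$.
\end{proposition}

The full proof is in Appendix~\ref{app}, and its idea is as follows. Lemma~\ref{lem:top} is nearly an equality for such a fit. This forces four small blocks of coordinates to share a space $U_0$ of dimension $r-O(m)$. The form then has rank at most $n+O(m)$ on $U_0^\perp$, so most coordinates contribute at most one dimension each. Projecting these dimensions away leaves a larger isotropic space, and genericity forces its dimension to be at least $r-2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The upper bound was shown in Section~\ref{sec:bad}. Take $C=21000$ and $e=\lfloor d/2\rfloor-2$. Consider the set of $A$ that admit, for some $w$, a $d$-fit with $q\le r+n-5$ that is not a sparse refinement. By Propositions~\ref{prop:exist} and~\ref{prop:finish}, it contains no very general matrix, so it has empty interior. It is semialgebraic by the Tarski--Seidenberg theorem. Hence it lies in the zero set of a nonzero polynomial.
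\end{proof}

\section{Identifiability of General Means}

The second stage of \cite{ZK} computes the \emph{general means} $\int g\,d\cD_{ij}$. Under the linear independence assumption of \cite{AMR}, all of them survive overfitting when the four-dimensional marginals are matched. No bound on $r$ is needed.

\begin{theorem}\label{thm:np}
Let $n\ge4$, and suppose $\cD_{i1},\ldots,\cD_{ir}$ are linearly independent for each $i$. Let $\cE=\sum_{\ell=1}^qu_\ell\bigotimes_i\cE_{i\ell}$ be a mixture with positive weights and the same four-dimensional marginals as $\cD$. If $q\le r+n-3$, then $[q]$ has a partition $G_1,\ldots,G_r$ with
\begin{equation}\label{eq:np}
\sum\nolimits_{\ell\in G_j}u_\ell\,\cE_{i\ell}=w_j\cD_{ij}\qquad\text{for all }i,j .
\end{equation}
Suppose in addition that $r\ge2$ and $\varepsilon\cD_{i2}\le\cD_{i1}\le\varepsilon^{-1}\cD_{i2}$ for some $\varepsilon\in(0,1)$ and all $i$. Then the conclusion fails for some representation of $\cD$ itself with $q=r+n-2$. It also fails for some $\cE$ with $q=r+1$ and the same three-dimensional marginals as $\cD$.
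\end{theorem}

When the alphabets are finite and $\cE=\cD$, the first assertion can be deduced from the splitting theorem of \cite{LP}. What is new is that four coordinates at a time suffice.

\begin{proof}
Define $\cF$, its form and $\pi$ as before. Let $L_i\subset\cF$ consist of the vectors
\[
\Big(\big(\textstyle\int g\,d\cE_{i\ell}\big)_\ell,\ \big(\int g\,d\cD_{ij}\big)_j\Big)
\]
with $g$ bounded and measurable. Then $1\in L_i$, and $\pi L_i=\R^r$ by linear independence. Equality of the marginals gives $L_iL_k\perp L_{i'}L_{k'}$ for distinct $i,k,i',k'$. By Lemma~\ref{lem:top} with $m=2$, some $W=L_iL_k$ with $i\ne k$ has dimension $r$.

It follows that $L_i=L_k=W$, so $W$ is a subalgebra and $\pi:W\to\R^r$ is an algebra isomorphism. The preimages $\phi_j$ of the standard basis are idempotents summing to $1$. They are thus the indicators of sets $G_j\sqcup\{j\}$, where the $G_j$ partition $[q]$. Each coordinate $h$ differs from $i$ or from $k$, so $\phi_j\perp L_h$. This is \eqref{eq:np}.

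For the first counterexample, substitute $\cD_{i1}=\varepsilon\cD_{i2}+(\cD_{i1}-\varepsilon\cD_{i2})$ into the first component for $i=3,\ldots,n$ in turn, each time continuing with the first term. This cuts the component into $n-1$ product distributions with positive weights. One of them agrees with the second component in all coordinates $i\ge3$. In the first two coordinates, these two components contribute
\[
pP\otimes Q+p'P'\otimes Q'=(p+p')\,\bar P\otimes\bar Q+\frac{pp'}{p+p'}\,(P-P')\otimes(Q-Q'),
\]
where $p,p'$ are their weights and bars denote weighted averages. Contract $P,P'$ toward $\bar P$ by a factor $\theta<1$, and expand $Q,Q'$ from $\bar Q$ by $1/\theta$. The mixture is unchanged, and for $\theta$ near $1$ all factors remain probability measures. Take a bounded $g$ with $\int g\,dP\ne\int g\,dP'$. The general means of $g$ in the first coordinate now violate \eqref{eq:jensen}, so \eqref{eq:np} fails.

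For the second, repeat the proof of Proposition~\ref{prop:three} with the products $\bigotimes_i\big((1-t)\cD_{i1}+t\cD_{i2}\big)$. These are probability measures for $t$ in a neighborhood of $[0,1]$, and their three-dimensional marginals are cubic in $t$. The left side of \eqref{eq:jensen} vanishes for all general means. So \eqref{eq:np} would make $(1-t_3)\cD_{11}+t_3\cD_{12}$ equal to some $\cD_{1j}$, contrary to linear independence.
\end{proof}

\section{Discussion}

The off-diagonal moment equations do not require the number of components to be known accurately. If fourth moments are included and the weights are kept in the simplex, an overestimate by almost $n$ only cuts the true components along a few coordinates. Both choices are made in the experiments of \cite{ZK}, and Section~\ref{sec:bad} shows that neither can be dropped.

Some questions remain. We do not know whether $s^*=n-5$ already holds for $d=4$ and $r\ge4$. The constant in Theorem~\ref{thm:main}(c) is large and not optimized, so part (b) is the useful bound at practical sizes. Finally, our results concern global minimizers. They give no finite-sample rate, and they do not show that surplus components help ALS to find such a minimizer.

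\appendix
\section{Proofs for the Exact Threshold}\label{app}

\subsection{A Lemma on Very General Matrices}

\begin{lemma}\label{lem:codim}
Let $A$ be very general. Let $\one\in T\subset T'\subset\R^r$ be subspaces, with $T$ of codimension at most $y$. Let $f\in\R^r$ have no zero entry, and let $I\subset[n]$ have size $N=16y+34$. Suppose that for all distinct $i,k\in I$,
\begin{align}
a^i*T&\subset T'+\R(f*a^i),\label{eq:h1}\\
a^i*a^k&\in T'+\R(f*a^i)+\R(f*a^k).\label{eq:h2}
\end{align}
Then $T'$ has codimension at most $2$.
\end{lemma}

\begin{proof}
Otherwise there is a surjection $\Gamma:\R^r\to\R^3$ vanishing on $T'$. Let $c_1,\ldots,c_r$ be its columns, $S=\{j:c_j\ne0\}$ and $t=|S|$. We bound $t$ from both sides by counting transcendence degrees over $\mathbb Q$.

\emph{Upper bound.} Compose $\Gamma$ with a surjection $\R^3\to\R^2$ that kills no nonzero column. Call the result $\Gamma'$, with columns $c_j'$. By \eqref{eq:h1}, the space $\Gamma'(a^i*T)$ has dimension at most one. Choose $0\ne\theta_i\in\R^2$ orthogonal to it. Then $(\Gamma'^\top\theta_i)*a^i\in T^\perp$, so the matrix
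\[
M_{ij}=(\theta_i\cdot c_j')\,a_{ij}\qquad(i\in I,\ j\in S)
\]
has rank at most $y$. For fixed $j\in S$, all $\theta_i$ with $\theta_i\cdot c_j'=0$ are multiples of one vector $\theta\ne0$. Lemma~\ref{lem:rows} with $\gamma=\Gamma'^\top\theta$ shows that there are at most $y$ such $i$.

Factor $M$ as an $N\times y$ matrix times a $y\times t$ matrix. The entries of these factors, of the $\theta_i$ and of the $c_j'$ generate a field of transcendence degree at most $(y+2)(N+t)$. This field contains at least $t(N-y)$ entries of $A$. Hence $t(N-2y-2)\le(y+2)N$. Since $N\ge4y+4$, we get $t\le2y+4$.

\emph{Lower bound.} By \eqref{eq:h2}, each pair $(a^i,a^k)$ is a zero of the polynomial
\[
F(X,Y)=\det\big[\Gamma(f*X),\,\Gamma(f*Y),\,\Gamma(X*Y)\big]=\sum_{g,h,j\in S}f_gf_h\det[c_g,c_h,c_j]\,X_gX_jY_hY_j .
\]
Only distinct $g,h,j$ contribute, and then the monomial determines $(g,h,j)$. As $\Gamma$ is onto, $F\ne0$. The coefficients of $F$ lie in a field generated by $4t$ numbers. Split $I$ into $N/2$ pairs. Adjoining the two rows of a pair to this field raises the transcendence degree by at most $2r-1$. Therefore $Nr\le4t+(N/2)(2r-1)$, that is, $4t\ge8y+17$. This contradicts the upper bound.
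\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist}}

Put $y=18m$ and $N=16y+34$. Note that $m\ge2$ and $\dim\cF=q+r\le2r+n-5$.

\medskip\noindent\emph{Step 1: a portable space of dimension at least $r-y$.}
By Pascal's rule,
\[
\sum_{k=2}^{e+1}\binom{m+2}k\ \ge\ 3\binom m{\le e}-(m+3)\ \ge\ r ,
\]
where we used $\binom m{\le e}\ge\max(r,m+1)$. So every $(m+2)$-subset $I$ resolves $A$ in degree $e+1$. By Lemma~\ref{lem:clean}, $\pi$ is injective on none of these spaces $V_I^{e+1}$.

Fix disjoint $m$-subsets $J_1,\ldots,J_4$ with union $J$. Lemma~\ref{lem:top}, applied to $[n]\setminus J$, gives
\[
\dim V^{e+1}_{[n]\setminus J}\ge r+(n-4m)-2(m+2)+2=r+n-6m-2 .
\]
The orthogonal complement of this space has dimension at most $r+6m$. By \eqref{eq:orth} it contains each $V^e_{J_h}$. Moreover $\dim V^e_{J_h}\ge r$, because $r\le\binom m{\le e}$ very general points impose independent conditions on $\cP^e_{J_h}$. Hence
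\[
U_0=V^e_{J_1}\cap\cdots\cap V^e_{J_4}
\]
has dimension at least $r-3\cdot6m=r-y$, and it is $e$-portable.

Write $W_I=W_I(U_0)$ and $T=\pi U_0$. By Lemma~\ref{lem:port}, the $W_I$ lie in $U_0^\perp$ and are orthogonal for disjoint sets. Since $U_0$ is isotropic, $T$ has codimension at most $y$, and the form restricted to $U_0^\perp$ has rank
\begin{equation}\label{eq:rank}
\dim\cF-2\dim U_0\le n-5+2y .
\end{equation}
Also, for $I$ disjoint from $J$ and each $h$,
\begin{equation}\label{eq:degree}
W_I\subset V^{e+1}_{J_h\cup I}.
\end{equation}

\medskip\noindent\emph{Step 2: null coordinates.}
Call $i\notin J$ \emph{null} if $x_iU_0$ is isotropic. Suppose there are four disjoint sets $I_1,\ldots,I_4$ of $y+1$ null indices each. Then $U=U_0V^1_{I_1\cup\cdots\cup I_4}$ is a sum of pairwise orthogonal isotropic spaces, so $\dim U\le r$. By Lemma~\ref{lem:rows}, each subspace $U_0V^1_{I_h}$ maps onto $\R^r$ and therefore equals $U$. By \eqref{eq:degree}, $U$ is $(e+1)$-portable of dimension $r$, and we are done.

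We may thus assume that the set $R$ of non-null indices outside $J$ has $|R|\ge n-4m-4y-3$. Choose $f\in U_0$ such that $\pi f$ has no zero entry and $z_i=x_if$ satisfies $\ip{z_i}{z_i}\ne0$ for all $i\in R$. Each of these finitely many conditions excludes only the zeros of a nonzero polynomial on $U_0$. The $z_i$ are pairwise orthogonal.

\medskip\noindent\emph{Step 3: a larger isotropic space.}
Define
\[
\Pi g=g-\sum_{i\in R}\frac{\ip g{z_i}}{\ip{z_i}{z_i}}\,z_i,\qquad U_I=\Pi W_I\quad(I\subset R).
\]
Since $W_I\perp z_k$ for $k\notin I$, we have
\begin{equation}\label{eq:UI}
U_0\subset U_I\subset W_I=U_I+\operatorname{span}\{z_i:i\in I\}.
\end{equation}
Furthermore $U_I$ is the sum of the $U_{I'}$ over $I'\subset I$ with $|I'|\le2$, because the same holds for $W_I$.

Call $I\subset R$ \emph{bad} if $|I|\le4$ and $U_I$ is not isotropic. Take a maximal family of disjoint bad sets, and in each of their spaces choose a vector $g$ with $\ip gg\ne0$. These vectors and the $z_i$ are pairwise orthogonal and lie in $U_0^\perp$. By \eqref{eq:rank}, the family has at most $n-5+2y-|R|\le4m+6y$ members.

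Let $K$ be what remains of $R$ after deleting these sets. It contains no bad set, so $U_K$ is isotropic. Its size satisfies
\[
|K|\ge n-20m-28y-3\ge64N,
\]
because $20m+28y+3+64N=18956\,m+2179\le21000\,m$.

For $I\subset K$ with $|I|\ge N$, apply \eqref{eq:UI} to the singletons and pairs in $I$. This shows that $T$, $T'=\pi U_I$ and $\pi f$ satisfy \eqref{eq:h1} and \eqref{eq:h2}. Lemma~\ref{lem:codim} and isotropy give
\begin{equation}\label{eq:window}
r-2\le\dim U_I\le r\qquad(I\subset K,\ |I|\ge N).
\end{equation}

\medskip\noindent\emph{Step 4: making it portable.}
Start with $I\subset K$ of size $64N$, and divide it into four equal parts $I_1,\ldots,I_4$. If some $U_{I_h}$ is a proper subspace of $U_I$, replace $I$ by $I_h$ and repeat. Three replacements would give a set of size $N$ with $\dim U_I\le r-3$, contrary to \eqref{eq:window}. So we reach a set $I$ of size at least $4N$ with $U_I=U_{I_h}$ for all $h$. By \eqref{eq:UI} and \eqref{eq:degree}, $U_I\subset V^{e+1}_{J_h\cup I_h}$ for each $h$, and the four sets $J_h\cup I_h$ are disjoint. Thus $U_I$ is $(e+1)$-portable and has dimension at least $r-2$. \qed

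\end{document}
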